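\documentclass[11pt,letterpaper]{llncs}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}

\begin{document}
\title{A simpler proof of the quantum time bound for maximum witnesses
of Boolean matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The maximum witness problem (MW) for Boolean $n\times n$ matrices $A$ and $B$
asks, for all $i,j$, for the largest $k$ with $A[i,k]=B[k,j]=1$.
Kowaluk and Lingas proved that a quantum algorithm with unit-cost oracle access
to the input solves MW with high probability in time $\tilde{O}(n^{2+\lambda/2})$.
Here $\omega(1,\lambda,1)=1+1.5\,\lambda$, and the exponents of matrix
multiplication are treated as attained.
Their proof depends on quantum minimum finding, and through it on quantum search
with an unknown number of solutions.
We prove the same theorem without either tool.
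We keep their division of the matrices into strips, and search a strip by
marking an index of our own choice as a decoy.
If nothing else is marked, Grover's algorithm for a unique solution is likely to
return the decoy. If a witness is marked as well, then by symmetry it returns the
decoy with probability at most $1/2$. This is enough to steer a binary search.
The quantum part of the proof is given from first principles.
\end{abstract}

\section{Introduction}

Let $C$ be the Boolean product of Boolean $n\times n$ matrices $A$ and $B$.
An index $k$ with $A[i,k]=B[k,j]=1$ certifies that $C[i,j]=1$, and is called a
{\em witness} of this entry. In the {\em maximum witness problem} (MW), one has to
output the largest witness of every non-zero entry of $C$.

Czumaj, Kowaluk and Lingas \cite{CKL} introduced MW as a tool for computing lowest
common ancestors in directed acyclic graphs. It was later applied to bottleneck
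paths in vertex-weighted graphs \cite{SYZ}.
The algorithm of \cite{CKL} cuts the index range into intervals, uses rectangular
matrix products to find for each entry the last interval holding a witness, and
scans that interval. With today's bounds on matrix multiplication it takes
$n^{2.5+o(1)}$ time. Alman, Nogler and Vassilevska Williams have recently obtained
a classical algorithm running in $O(n^{2.49987})$ time \cite{ANV}.

Kowaluk and Lingas \cite{KL} replaced the scan by the quantum minimum finding of
D\"{u}rr and H{\o}yer \cite{DH}. (Le Gall and Nishimura \cite{LN} had used a similar
combination for the $(\max,\min)$-product.) The main result of \cite{KL}, Theorem~5
there, says that MW can be solved with high probability in quantum time
$\tilde{O}(n^{2+\lambda/2})$, where $\omega(1,\lambda,1)=1+1.5\,\lambda$.
It assumes unit-cost oracle access to $A$ and $B$, and it follows the convention
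that an $n\times n^r$ matrix is multiplied by an $n^r\times n$ matrix in
$\tilde{O}(n^{\omega(1,r,1)})$ time.

The derivation in \cite{KL} is short because its hardest step is quoted.
An interval can hold any number of witnesses, and the right number of iterations
of Grover's algorithm \cite{Gr} depends on this number. For instance, a run tuned
to one solution almost always fails when there are four \cite{BBHT}.
The quoted step overcomes this in two layers.
\begin{enumerate}
\item Boyer, Brassard, H{\o}yer and Tapp \cite{BBHT} compute the success
probability for every number of solutions and average it over a random number of
iterations by a trigonometric summation. They let the range of this random number
grow geometrically, and bound the expected time before and after it reaches a
critical size.
\item D\"{u}rr and H{\o}yer \cite{DH} use that search to improve a threshold
repeatedly. They find the probability that an element of a given rank ever becomes
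the threshold, sum the expected costs over the ranks, and impose a time limit.
\end{enumerate}
Binary search is mentioned in \cite{KL} as an alternative to the second layer.
By itself it does not remove the first, since each of its steps has to detect an
unknown number of witnesses.

In this paper, we remove both layers. A step of binary search does not have to
find a witness. It only has to notice one. So we mark a known index, the
{\em decoy}, together with the witnesses in question. We run Grover's algorithm as
if the decoy were the only marked index, and watch whether it comes back.
If it is alone, this is the basic case of a unique solution. If it is not, it is
interchangeable with a witness, so it comes back at most half of the time.
Nothing else has to be known about the behavior of the algorithm on several solutions.

This gives the theorem of \cite{KL} in full, in the same model and under the same
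convention (Theorem~\ref{theo: main}). The division into strips is taken from
\cite{CKL}, the choice of their width from \cite{KL}, and the analysis for a unique
solution, which we reproduce, from \cite{BBHT,Gr}. It is also well known that
marked indices keep equal amplitudes \cite[Section~3]{BBHT}.
Our contribution is to apply this symmetry to a decoy. We know of no earlier source
for that step, although it is elementary enough that it may be folklore.

\subsection{Organization}
Section 2 fixes the notation and the model. Section 3 describes the search with a
decoy. In Section 4, we combine it with rectangular matrix products and prove the
theorem. Section 5 contains final remarks.

\section{Preliminaries}

We assume $n\ge 2$ and write $[n]=\{1,\dots,n\}$. The notation $\tilde{O}(\ )$ hides
factors polylogarithmic in $n$. An {\em interval} is a set of consecutive positive
integers. We put $A[i,k]=B[k,j]=0$ for $k>n$, so intervals may extend beyond $n$.

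Let $M(n,\ell)\ge n^2$ be the time needed to compute and write down the Boolean
product of an $n\times\ell$ matrix and an $\ell\times n$ matrix classically.
As in \cite{KL}, we treat the exponent $\omega(1,r,1)$ of rectangular matrix
multiplication as attained, so that
\[
M(n,\ell)=\tilde{O}(n^{\omega(1,r,1)})\qquad\mbox{for }\ell\le n^r .
\]
If the exponent is read as an infimum, this bound gains a factor $n^{\varepsilon}$
for an arbitrarily small $\varepsilon>0$. So does the main theorem, both here and
in \cite{KL}. Our three lemmas do not depend on the convention.

A solution $\lambda$ of $\omega(1,\lambda,1)=1+1.5\,\lambda$ lies in $[2/3,1)$.
Indeed, $\omega(1,r,1)\ge 2$ for all $r$. For $r\ge 1$, cutting the matrices into
squares and using $\omega(1,1,1)<2.5$ \cite{AV} gives
$\omega(1,r,1)<2.5+(r-1)\le 1+1.5\,r$.

The model is that of \cite{KL}, a random access machine that can also perform
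quantum operations. The matrix $A$ is given by an oracle
$|i,k,b\rangle\mapsto|i,k,b\oplus A[i,k]\rangle$, and likewise $B$.
An oracle call costs one unit of time. We fix an arbitrary constant $\gamma\ge 1$,
and say that an event holds {\em almost certainly} if its probability is at least
$1-n^{-\gamma}$. To reduce errors by repetition, we use the usual tail bound.

\begin{fact}[Hoeffding \cite{Ho}]\label{fact: tail}
Consider $R$ independent trials, each with success probability $p$, and let
$\delta>0$. The fraction of successes is at least $p+\delta$ with probability at
most $e^{-2\delta^2R}$. The same bound holds for its being at most $p-\delta$.
\end{fact}

\section{Quantum search with a decoy}

Let $I$ be an interval whose length $d\ge 8$ is a power of two, and let
$S\subseteq I$ be a set of {\em marked} indices. In the space with orthonormal basis
$|k\rangle$, $k\in I$, put
\[
|u\rangle=\frac{1}{\sqrt d}\sum_{k\in I}|k\rangle,\qquad
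D=2|u\rangle\langle u|-\mathrm{Id},\qquad
F_S=\mathrm{Id}-2\sum_{k\in S}|k\rangle\langle k| .
\]
Let $\theta=\arcsin(1/\sqrt d)$ and $m=\lfloor\pi/(4\theta)\rfloor$.
Since $\theta\ge 1/\sqrt d$, we have $m\le\sqrt d$.
By $Grover(I,S)$ we mean the following experiment: prepare $|u\rangle$, apply the
{\em iteration} $DF_S$ exactly $m$ times, measure, and return the observed index.
The number $m$ depends on $d$ only, and not on $S$.

\begin{lemma}\label{lem: decoy}
Let $I$ and $S$ be as above, and let $z\in S$. The probability that $Grover(I,S)$
returns $z$ is at most $1/2$ if $S\neq\{z\}$, and at least $7/8$ if $S=\{z\}$.
\end{lemma}
\begin{proof}
Suppose that $S$ contains an index $k\neq z$. Exchanging $|z\rangle$ and $|k\rangle$
fixes $|u\rangle$ and commutes with $D$ and $F_S$, so it fixes the final state.
Thus the outcomes $z$ and $k$ are equally likely, and each has probability at most $1/2$.

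Suppose that $S=\{z\}$. Write $|u\rangle=\cos\theta\,|v\rangle+\sin\theta\,|z\rangle$,
where $|v\rangle$ is a unit vector orthogonal to $|z\rangle$. On the vectors
$\cos\varphi\,|v\rangle+\sin\varphi\,|z\rangle$, the reflection $F_S$ acts as
$\varphi\mapsto-\varphi$ and the reflection $D$ as $\varphi\mapsto 2\theta-\varphi$.
Each iteration therefore adds $2\theta$ to the angle. The final angle $(2m+1)\theta$
is within $\theta$ of $\pi/2$, so $z$ is returned with probability at least
$\cos^2\theta=1-1/d\ge 7/8$.
\qed
\end{proof}

We use the lemma to decide whether the upper half of an interval holds a witness.
The first index of the interval serves as the decoy, whether or not it is a witness
itself. Put $R=\lceil 32(\gamma+3)\ln n\rceil$.

\medskip
\noindent
{\bf procedure} $Halve(i,j,I)$
\par\noindent
{\em Input:} oracles for $A$ and $B$, indices $i,j\in[n]$, and an interval $I$ that
contains the maximum witness of $C[i,j]$ and whose length $\ell\le n$ is a power of two.
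\par\noindent
{\em Output:} the maximum witness of $C[i,j]$.
\begin{enumerate}
\item {\bf while} $|I|\ge 8$ {\bf do}
\begin{enumerate}
\item Let $z=\min I$. Let $S$ consist of $z$ and of all $k$ in the upper half of $I$
with $A[i,k]=B[k,j]=1$. (This only defines $F_S$; the set is not listed.)
\item Run $Grover(I,S)$ independently $R$ times.
\item {\bf if} at least $3R/4$ runs return $z$ {\bf then} replace $I$ by its lower
half {\bf else} replace $I$ by its upper half.
\end{enumerate}
\item Inspect the at most four indices left in $I$, and return the largest witness
among them (``No'' if there is none).
\end{enumerate}

\begin{lemma}\label{lem: halve}
On an input as specified, $Halve(i,j,I)$ takes $\tilde{O}(\sqrt{\ell})$ time and errs
with probability at most $n^{-\gamma-2}$.
\end{lemma}
\begin{proof}
Consider a round that starts with the maximum witness in $I$. This witness lies in
the lower half exactly when the upper half holds no witness, that is, when $S=\{z\}$.
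By Lemma~\ref{lem: decoy} and Fact~\ref{fact: tail} with $\delta=1/8$, the wrong half
is chosen with probability at most $e^{-R/32}\le n^{-\gamma-3}$.
There are fewer than $n$ rounds, and Step 2 returns the maximum witness if none of
them errs.

Store an index $k\in I$ as the offset $k-\min I$ in $\log_2|I|$ qubits.
Hadamard gates prepare $|u\rangle$, and $D$ is the reflection
$2|0\rangle\langle 0|-\mathrm{Id}$ between two layers of Hadamard gates.
To apply $F_S$, evaluate the condition of Step 1(a), change the sign if it holds,
and undo the evaluation. An iteration thus takes $O(1)$ oracle calls and
$\tilde{O}(1)$ gates. The total number of iterations is at most
$R\,(\sqrt{\ell}+\sqrt{\ell/2}+\sqrt{\ell/4}+\cdots)=O(\sqrt{\ell}\log n)$.
\qed
\end{proof}

\section{The whole method: strip products followed by halving}

It remains to supply each non-zero entry with a short interval containing its
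maximum witness. We do this classically, as in \cite{CKL,KL}.

\medskip
\noindent
{\bf Algorithm 1}
\par\noindent
{\em Input:} oracles for Boolean $n\times n$ matrices $A$ and $B$, and a power of two
$\ell\in[n]$.
\par\noindent
{\em Output:} for each entry of their Boolean product, its maximum witness, or ``No''
if the entry is zero.
\begin{enumerate}
\item Read $A$ and $B$, and set $P[i,j]\leftarrow 0$ for all $i,j\in[n]$.
\item {\bf for} $p=1,\dots,\lceil n/\ell\rceil$ {\bf do}
\begin{enumerate}
\item Let $I_p=\{(p-1)\ell+1,\dots,p\ell\}$. Compute the Boolean product of the strip
of $A$ formed by the columns in $I_p$ and the strip of $B$ formed by the rows in $I_p$.
\item Set $P[i,j]\leftarrow p$ wherever this product is non-zero.
\end{enumerate}
\item {\bf for} all $i,j\in[n]$ {\bf do}
\newline
{\bf if} $P[i,j]=0$ {\bf then} report ``No'' {\bf else} report $Halve(i,j,I_{P[i,j]})$.
\end{enumerate}

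\begin{lemma}\label{lem: alg}
For every power of two $\ell\in[n]$, Algorithm 1 takes
$\tilde{O}((n/\ell)M(n,\ell)+n^2\sqrt{\ell})$ time, and almost certainly its whole
output is correct.
\end{lemma}
\begin{proof}
The $p$-th product is non-zero at $(i,j)$ exactly when $I_p$ holds a witness of
$C[i,j]$. Hence, after Step 2, either $P[i,j]=0$ and there is no witness, or
$I_{P[i,j]}$ contains the maximum witness. Steps 1 and 2 take $O((n/\ell)M(n,\ell))$
time, because $M(n,\ell)\ge n^2$. By Lemma~\ref{lem: halve}, the at most $n^2$ calls
in Step 3 take $\tilde{O}(n^2\sqrt{\ell})$ time, and the probability that any of them
errs is at most $n^{-\gamma}$.
\qed
\end{proof}

\subsection{Choosing the width of the strips}

Balancing the two terms in Lemma~\ref{lem: alg} yields the theorem of Kowaluk and
Lingas \cite[Theorem~5]{KL}.

\begin{theorem}\label{theo: main}
Suppose that $\omega(1,\lambda,1)=1+1.5\,\lambda$. In the oracle model and under the
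convention on exponents of Section 2, there is a quantum algorithm that solves MW for
Boolean $n\times n$ matrices almost certainly in $\tilde{O}(n^{2+\lambda/2})$ time.
\end{theorem}
\begin{proof}
Let $\ell$ be the power of two with $n^{\lambda}/2<\ell\le n^{\lambda}$.
Then $\ell\in[n]$, since $0<\lambda<1$. We have $n^2\sqrt{\ell}\le n^{2+\lambda/2}$ and
\[
(n/\ell)\,M(n,\ell)=\tilde{O}(n^{1-\lambda}\cdot n^{1+1.5\lambda})
=\tilde{O}(n^{2+\lambda/2}).
\]
Now apply Lemma~\ref{lem: alg}.
\qed
\end{proof}

The next two facts are needed only to put a number on the exponent.
The first is the linear interpolation \cite{HP} between
$\omega(1,0.31389,1)=2$ \cite{LU} and $\omega(1,1,1)\le 2.37286$ \cite{AV}, the bounds
used in \cite{KL}. The second comes from recent preprints.

\begin{fact}\label{fact: old}
For $0.31389\le r\le 1$, we have $\omega(1,r,1)\le 2+0.5435\,(r-0.31389)$.
\end{fact}

\begin{fact}[Uzna\'{n}ski \cite{Uz}; Amanov, van den Berg and Zuiddam \cite{ABZ}]
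\label{fact: new}
For $r\ge 1/2$, we have $\omega(1,r,1)\le 1+r+1/(4r)$.
\end{fact}

Put $r=\lambda$. Fact~\ref{fact: old} gives $\lambda<0.8672$, so
$2+\lambda/2<2.4336$. Fact~\ref{fact: new} gives $\lambda/2\le 1/(4\lambda)$, so
$\lambda\le 1/\sqrt 2$ and $2+\lambda/2<2.3536$. Rounding up absorbs the logarithmic
factors and any factor $n^{\varepsilon}$ with small $\varepsilon$.

\begin{corollary}
In the oracle model of Section 2, MW can be solved almost certainly in quantum time
$O(n^{2.434})$ by Fact~\ref{fact: old}, and in quantum time $O(n^{2.354})$ by
Fact~\ref{fact: new}.
\end{corollary}

\section{Final remarks}

The simpler search has the same asymptotic query cost as the one it replaces.
Procedure $Halve$ makes $O(\sqrt{\ell}\log n)$ oracle calls, as do the $O(\log n)$
repetitions of minimum finding in \cite{KL}. The number and the lengths of its Grover
runs are fixed by $n$, $\ell$ and $\gamma$ in advance, which is why the proof involves
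no expected running times and no time limit.

We do not improve the bound of \cite{KL} as a function of $\omega(1,r,1)$.
The exponent $2.354$ is due entirely to Fact~\ref{fact: new}, which speeds up the
original algorithm in the same way. Since $\lambda\ge 2/3$, progress on matrix
multiplication alone cannot bring the exponent $2+\lambda/2$ below $7/3$.

\end{document}
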